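\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}
\newcommand{\Sp}{\mathbb S}

\begin{document}
\title{\bf Diffusions on the circle, torus and sphere with a closed-form transition density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
No formula has been found for the transition density of Kent's von Mises process since its introduction in 1975. We prove that there is none, and we determine which related diffusions have one. A transition density is said to have a closed form if, as a function of time, it satisfies some algebraic differential equation. This admits every finite expression in elementary, Bessel, hypergeometric, Mathieu and Painlev\'e functions, and it admits the wrapped normal density. On flat tori, spheres and real projective spaces of every dimension, we show that Kent's diffusion with a given smooth stationary density has a closed form only if that density is uniform. In dimensions one and two we also allow arbitrary smooth diffusion coefficients and obtain a complete classification: a reversible diffusion has a closed form if and only if it is the Brownian motion of a flat metric. Thus transformed Brownian motions are the only such models on the circle and the two-torus, and the two-sphere carries none.
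\end{abstract}

\noindent{\it Keywords:} Directional statistics, von Mises process, Exact likelihood, Heat kernel, Differential transcendence

\section{Introduction}

The Ornstein--Uhlenbeck process is useful in statistics for two reasons: it reverts to a mean, and its transition density can be written down. Kent (1975) proposed a circular counterpart, the von Mises process
\begin{equation}\label{vm}
d\theta_t=-\lambda\sin(\theta_t-\mu)\,dt+\sigma\,dB_t .
\end{equation}
Kent (1978) extended the construction to any positive density on a Riemannian manifold, which gives a diffusion for each of the standard distributions of directional statistics. These processes keep the first property of the Ornstein--Uhlenbeck process. Whether they keep the second has remained unsettled.

The lack of a formula has shaped the literature on inference. Garc\'ia-Portugu\'es et al.\ (2019) developed numerical and approximate likelihoods on the torus. Majumdar and Laha (2024), whose paper is our starting point, derived an analytical approximation for \eqref{vm} and used it in a model of stochastic correlation. Garc\'ia-Portugu\'es and S{\o}rensen (2025) changed the model instead, and obtained exact likelihoods by transforming Brownian motion. This leaves two questions. Does a formula for Kent's diffusions exist? And are there exactly solvable models other than transformed Brownian motions?

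In this article we answer both, for a wide notion of closed form. On a flat torus of any dimension, Kent's diffusion has a closed form exactly when its stationary density is uniform (Theorem \ref{thm:flat}). On a sphere or a real projective space it has one exactly when the density is uniform and the dimension is odd (Theorem \ref{thm:sphere}). Among all reversible diffusions on closed manifolds of dimension one or two, only the Brownian motions of flat metrics have one (Theorem \ref{thm:surface}). The coefficients need only be smooth. No symmetry, analyticity or genericity is assumed.

The closest earlier results that we know of concern narrower notions of solvability. Differential Galois theory decides whether an eigenvalue equation can be solved by quadratures (Duval and Loday-Richaud, 1992), but this does not exclude a formula in special functions. Iliev (2005) characterized the potentials on the line whose heat expansion terminates. In the positive direction, formulas for Brownian motion on odd spheres are classical (Camporesi, 1990), and differential equations for theta functions go back to Jacobi; see Bertrand and Zudilin (2003) for several variables.

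Our proofs draw on two classical ideas. One is the theorem of Ostrowski (1920) that the exponents of a Dirichlet series solving an algebraic differential equation have a finite basis. The other is the method of H\"older (1887) for the gamma function, which plays a shift against a pole. We combine them with non-resonant perturbation series (Feldman et al., 1990), the passage from the heat equation to the wave equation (Kannai, 1977), and averaging along closed geodesics (Weinstein, 1977; Colin de Verdi\`ere, 1979). Computing with singularities under convolution is an idea from \'Ecalle's theory of resurgent functions.

The article is laid out as follows. Section \ref{sec:back} defines closed forms and gives two general lemmas. Section \ref{sec:kent} treats Kent's diffusion on tori and spheres, and Section \ref{sec:vol} treats state-dependent volatility. Section \ref{sec:app} applies the results to models in use, and Section \ref{sec:concl} concludes. The proofs are in the appendices.

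\section{Reversible Diffusions}\label{sec:back}

Let $M$ be a smooth, closed, connected Riemannian manifold of dimension $d$, and let $f$ be a smooth positive density with respect to its volume. \emph{Kent's diffusion} with density $f$ is the diffusion with generator
\begin{equation}\label{gen}
\Delta+\langle\nabla\log f,\nabla\rangle .
\end{equation}
Every reversible diffusion with smooth coefficients and a nondegenerate diffusion matrix has this form, the metric being the inverse of the matrix of second-order coefficients (Kent, 1978). Up to the scale of time, \eqref{vm} is the case $f\propto e^{\kappa\cos(\theta-\mu)}$ with $\kappa=2\lambda/\sigma^2$.

The transition density is $p_t(x,y)=\sqrt{f(y)/f(x)}\,h_t(x,y)$, where $h_t$ is the kernel of $e^{-tH}$ and
\[
H=-\Delta+V\ge0,\qquad V=\Delta\sqrt f/\sqrt f .
\]
If $V$ is constant, integrating $\Delta\sqrt f=V\sqrt f$ gives $V=0$, and then $\sqrt f$ is harmonic. Hence $V$ is constant if and only if $f$ is.

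\subsection{Closed-form transition densities}

An analytic function $\varphi$ on an interval is \emph{differentially algebraic} if $t,\varphi,\varphi',\dots,\varphi^{(r)}$ satisfy a nontrivial polynomial equation over $\C$ for some $r$. This class is closed under arithmetic operations, solving algebraic equations, differentiation, indefinite integration, composition and inversion (Ostrowski, 1920; Rubel, 1989). It contains the elementary, Bessel, hypergeometric, Mathieu, Heun, elliptic and Painlev\'e functions.

We say that a diffusion \emph{has a closed form} if $t\mapsto p_t(x,y)$ is differentially algebraic for each pair $(x,y)$. The equation and its order may depend on $x$, $y$ and the model in any way. The notion is unaffected by a change of coordinates, of reference measure, or of the scale of time. The wrapped normal density qualifies (Appendix \ref{app:flat}). So does the unnormalized approximation of Majumdar and Laha (2024), which is a wrapped normal density with an elementary time change and an elementary factor. General infinite series, such as eigenfunction expansions, and general definite integrals do not count as closed forms.

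Every differentially algebraic function satisfies an equation
\begin{equation}\label{ade}
P[\varphi]:=P(\varphi,\varphi',\dots,\varphi^{(r)})=0,\qquad 0\ne P\in\Z[X_0,\dots,X_r],
\end{equation}
with integer coefficients and no explicit dependence on the variable (Ritt and Gourin, 1927). From now on $P$ denotes such a polynomial, and $P_j=\partial P/\partial X_j$. We need Ostrowski's theorem in the following form.

\begin{lemma}\label{lem:ostr}
Let $G=\sum_{E\in\mathcal E}a_Ee^{-Ez}$ be a formal series, where $\mathcal E\subset[0,\infty)$ is locally finite and every $a_E\in\C$ is nonzero. If $P[G]=0$ with $P$ as in \eqref{ade}, then
\begin{enumerate}[(a)]
\item the span of $\mathcal E$ over $\Q$ has dimension at most $r$;
\item there are $\omega_1,\dots,\omega_n>0$ such that each $E\in\mathcal E$ is a combination of them with nonnegative integer coefficients;
\item the $a_E$ lie in a finitely generated extension of $\Q$.
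\end{enumerate}
\end{lemma}
\begin{proof} Given in Appendix \ref{app:ostr}. \end{proof}

\subsection{Expansion along geodesics}

Throughout the article we put
\[
z=\frac1{4t},\qquad \rho=\frac{d-1}2,\qquad \Phi_{x,y}(z)=(4\pi t)^{d/2}h_t(x,y).
\]
If the diffusion has a closed form, each $\Phi_{x,y}$ satisfies an equation \eqref{ade} in $z$. As $t\to0$, the asymptotics of $h_t$ see only the shortest geodesic from $x$ to $y$. The next lemma shows that an equation for $h_t$ constrains all the geodesics. For a geodesic $\gamma$ from $x$ to $y$, let $J_\gamma$ be the determinant at $y$ of $d-1$ normal Jacobi fields that vanish at $x$ and have orthonormal derivatives there.

\begin{lemma}\label{lem:geo}
Let $d\ge2$, and let $x\ne y$ be conjugate along no geodesic. There is a formal series
\[
F_{x,y}=\sum_L e^{-L^2z}a_L(z),\qquad a_L\in\C[[1/z]],
\]
summed over the lengths $L$ of the geodesics from $x$ to $y$, with the following properties.
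\begin{enumerate}[(a)]
\item The constant term of $a_L$ is $C_d\sum_\gamma\varepsilon_\gamma\,(L^{d-1}/|J_\gamma|)^{1/2}$. The sum is over the geodesics of length $L$, $\varepsilon_\gamma^4=1$, and $C_d\neq0$ depends only on $d$.
\item If $P[\Phi_{x,y}]=0$, then $P[F_{x,y}]=0$. Also $P[G_{x,y}]=0$, where $G_{x,y}$ is obtained by replacing each $a_L$ by its constant term.
\end{enumerate}
\end{lemma}
\begin{proof} Given in Appendix \ref{app:geo}. \end{proof}

\section{Kent's Diffusion on Tori and Spheres}\label{sec:kent}

We begin with flat spaces. On the torus, these include all models with a constant diffusion matrix.

\begin{theorem}\label{thm:flat}
Let $M$ be a closed flat manifold of any dimension. Kent's diffusion on $M$ has a closed form if and only if $f$ is constant.
\end{theorem}
\begin{proof} Given in Appendix \ref{app:flat}. \end{proof}

The obstruction is arithmetic. When $f$ is not constant, finite differences of high eigenvalues are nonzero and have infinitely many different orders of magnitude. Lemma \ref{lem:ostr}(b) leaves no room for this.

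On a sphere the eigenvalues form large clusters, and for a general $f$ we have no expansion of the individual eigenvalues. The next theorem therefore needs a different argument. It uses the geodesics that wind repeatedly around one great circle.

\begin{theorem}\label{thm:sphere}
Let $M$ be the sphere $\Sp^d$ or the projective space $\R\mathrm P^d$ with the round metric, $d\ge2$. Kent's diffusion on $M$ has a closed form if and only if $f$ is constant and $d$ is odd.
\end{theorem}
\begin{proof} Given in Appendix \ref{app:sphere}. \end{proof}

\section{Diffusions with State-Dependent Volatility}\label{sec:vol}

One may try to recover a closed form by letting the diffusion matrix depend on the state, that is, by changing the metric in \eqref{gen}. In dimensions one and two we can say exactly when this succeeds.

\begin{theorem}\label{thm:surface}
Let $M$ have dimension one or two, with an arbitrary smooth metric. The diffusion \eqref{gen} has a closed form if and only if the metric is flat and $f$ is constant.
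\end{theorem}
\begin{proof} Given in Appendix \ref{app:surface}. \end{proof}

By the Gauss--Bonnet theorem, $\Sp^2$ has no flat metric. So no smooth nondegenerate reversible diffusion on $\Sp^2$ has a closed form. On the two-torus, those that have one are the images under diffeomorphisms of Brownian motions with constant covariance.

\section{Application to Directional Models}\label{sec:app}

Theorems \ref{thm:flat} and \ref{thm:sphere}, with the identification $SO(3)=\R\mathrm P^3$, give the following.

\begin{cor}
The von Mises process has no closed form, for any $\lambda>0$, $\sigma>0$ and $\mu$. The same is true of Kent's diffusion for every non-uniform member of these families: the wrapped normal and multivariate von Mises laws on tori; the von Mises--Fisher, Watson, Bingham and Fisher--Bingham laws on spheres; and the matrix Fisher laws on $SO(3)$.
\end{cor}

One might still hope to solve \eqref{vm} on the real line and wrap the result. That route is closed as well.

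\begin{prop}\label{prop:line}
Let $q_t(x,y)$ be the transition density of \eqref{vm} on $\R$, with $\lambda,\sigma>0$. For all but countably many $x$, the function $t\mapsto q_t(x,x)$ is not differentially algebraic.
\end{prop}
\begin{proof} Given in Appendix \ref{app:line}. \end{proof}

Now consider a reversible circular diffusion $d\theta_t=b(\theta_t)\,dt+\sigma(\theta_t)\,dB_t$. The Laplacian of its metric is $\frac12\sigma\partial_\theta\,\sigma\partial_\theta$. By Theorem \ref{thm:surface} it has a closed form exactly when $b=\frac12\sigma\sigma'$, and its stationary density is then proportional to $1/\sigma$.

\begin{cor}
Let $\pi$ be a smooth positive density on the circle. Up to the scale of time, exactly one smooth nondegenerate reversible diffusion has stationary density $\pi$ and a closed form, namely
\[
d\theta_t=-\frac{\pi'(\theta_t)}{2\pi(\theta_t)^3}\,dt+\frac{dB_t}{\pi(\theta_t)} .
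\]
\end{cor}

This is the circular model of Garc\'ia-Portugu\'es and S{\o}rensen (2025), which is therefore the only one of its kind. When $\pi$ is a von Mises density, its drift points away from the mean direction. The concentration comes entirely from the low volatility near that direction.

\section{Conclusion}\label{sec:concl}

We have shown that the formula missing for the von Mises process does not exist in the class of differentially algebraic functions. The same holds for Kent's diffusion with any non-uniform density, on every flat torus and every round sphere. A modeller who wants these dynamics must use series, numerical methods or approximations. One who wants a reversible model with a closed-form likelihood on the circle or the two-torus must use a transformed Brownian motion.

We have not treated non-reversible diffusions, or arbitrary metrics in dimension three and above. We expect that a closed form forces $f$ to be constant on every closed manifold, but we have not proved this.

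\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Aronszajn, N. (1957). A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. \emph{J. Math. Pures Appl.} 36, 235--249.
\item Bertrand, D. and Zudilin, W. (2003). On the transcendence degree of the differential field generated by Siegel modular forms. \emph{J. Reine Angew. Math.} 554, 47--68.
\item Camporesi, R. (1990). Harmonic analysis and propagators on homogeneous spaces. \emph{Phys. Rep.} 196, 1--134.
\item Colin de Verdi\`ere, Y. (1979). Sur le spectre des op\'erateurs elliptiques \`a bicaract\'eristiques toutes p\'eriodiques. \emph{Comment. Math. Helv.} 54, 508--522.
\item Duistermaat, J. J. and Guillemin, V. W. (1975). The spectrum of positive elliptic operators and periodic bicharacteristics. \emph{Invent. Math.} 29, 39--79.
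\item Duval, A. and Loday-Richaud, M. (1992). Kovacic's algorithm and its application to some families of special functions. \emph{Appl. Algebra Engrg. Comm. Comput.} 3, 211--246.
\item Feldman, J., Kn\"orrer, H. and Trubowitz, E. (1990). The perturbatively stable spectrum of a periodic Schr\"odinger operator. \emph{Invent. Math.} 100, 259--300.
\item Garc\'ia-Portugu\'es, E. and S{\o}rensen, M. (2025). A family of toroidal diffusions with exact likelihood inference. \emph{Biometrika}.
\item Garc\'ia-Portugu\'es, E., S{\o}rensen, M., Mardia, K. V. and Hamelryck, T. (2019). Langevin diffusions on the torus: estimation and applications. \emph{Stat. Comput.} 29, 1--22.
\item Gilkey, P. B. (1995). \emph{Invariance Theory, the Heat Equation, and the Atiyah--Singer Index Theorem}, 2nd ed. CRC Press.
\item H\"older, O. (1887). \"Uber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu gen\"ugen. \emph{Math. Ann.} 28, 1--13.
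\item H\"ormander, L. (1965). Pseudo-differential operators. \emph{Comm. Pure Appl. Math.} 18, 501--517.
\item Iliev, P. (2005). Finite heat kernel expansions on the real line. arXiv:math-ph/0504046.
\item Kannai, Y. (1977). Off diagonal short time asymptotics for fundamental solutions of diffusion equations. \emph{Comm. Partial Differential Equations} 2, 781--830.
\item Kent, J. T. (1975). Discussion of a paper by K. V. Mardia. \emph{J. R. Stat. Soc. B} 37, 377--378.
\item Kent, J. T. (1978). Time-reversible diffusions. \emph{Adv. Appl. Probab.} 10, 819--835.
\item Lapointe, H., Polterovich, I. and Safarov, Y. (2009). Average growth of the spectral function on a Riemannian manifold. \emph{Comm. Partial Differential Equations} 34, 581--615.
\item Magnus, W. and Winkler, S. (1966). \emph{Hill's Equation}. Interscience.
\item Majumdar, S. and Laha, A. K. (2024). Diffusion on the circle and a stochastic correlation model. arXiv:2412.06343.
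\item Ostrowski, A. (1920). \"Uber Dirichletsche Reihen und algebraische Differentialgleichungen. \emph{Math. Z.} 8, 241--298.
\item Ritt, J. F. and Gourin, E. (1927). An assemblage-theoretic proof of the existence of transcendentally transcendental functions. \emph{Bull. Amer. Math. Soc.} 33, 182--184.
\item Rubel, L. A. (1989). A survey of transcendentally transcendental functions. \emph{Amer. Math. Monthly} 96, 777--788.
\item Serre, J.-P. (1951). Homologie singuli\`ere des espaces fibr\'es. \emph{Ann. of Math.} 54, 425--505.
\item Weinstein, A. (1977). Asymptotics of eigenvalue clusters for the Laplacian plus a potential. \emph{Duke Math. J.} 44, 883--892.
\end{list}}

\appendix

\section{Proof of Lemma \ref{lem:ostr}}\label{app:ostr}

Take $P$ of least total degree among the nonzero elements of $\Z[X_0,\dots,X_r]$ with $P[G]=0$. Then the series $P_j[G]$ are not all zero. Let $\nu\ge0$ be the least exponent occurring in any of them, and let $b_j$ be the coefficient of $e^{-\nu z}$ in $P_j[G]$. The polynomial $Q(E)=\sum_jb_j(-E)^j$ is nonzero and has degree at most $r$.

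\emph{Part (a).} For a $\Q$-linear map $\phi:\R\to\C$, the rule $D_\phi e^{-Ez}=\phi(E)e^{-Ez}$ defines a derivation that commutes with $\partial_z$. Hence $Y=D_\phi G$ solves $\sum_jP_j[G]\,Y^{(j)}=0$. The least exponent of a nonzero solution is a root of $Q$, so the solutions form a complex vector space of dimension at most $r$. Since $D_\phi G$ determines $\phi$ on the span of $\mathcal E$, (a) follows.

\emph{Parts (b) and (c).} Fix $E_*$ larger than $\nu$ and than the real roots of $Q$. Let $E\in\mathcal E$ exceed $E_*$, and write $G=G_<+R$, where $G_<$ contains the terms with exponent less than $E$. By Taylor's formula,
\[
P[G_<]=-\sum_jP_j[G]\,R^{(j)}+(\text{terms with exponent at least }2E).
\]
So the coefficient of $e^{-(E+\nu)z}$ in $P[G_<]$ is $-Q(E)a_E\ne0$. It follows that
\[
E+\nu=E_1+\dots+E_q,\qquad E_i\in\mathcal E,\quad E_i<E,\quad q\le\deg P .
\]
It also follows that $E$ and $a_E$ lie in the field generated by $\nu$, the $b_j$, and the earlier exponents and coefficients. Induction gives (c).

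Suppose that $m$ of the $E_i$ exceed $\nu$, and let $\Sigma$ be the sum of the others. Then
\[
E-\nu=\sum_{E_i>\nu}(E_i-\nu)+\omega,\qquad \omega=(m-2)\nu+\Sigma .
\]
The number $\omega$ lies in a finite set independent of $E$. It is nonnegative: this is clear if $m\ge2$, while $\omega=E-E_i$ if $m=1$, and $\omega=E-\nu$ if $m=0$. By induction, $E-\nu$ is a sum of such numbers $\omega$ and of numbers $E'-\nu$ with $E'\in\mathcal E\cap(\nu,E_*]$. Adding $\nu$ and $\mathcal E\cap[0,\nu]$ to this finite list, and discarding zeros, gives (b). \qed

\section{Proof of Lemma \ref{lem:geo}}\label{app:geo}

\subsection{Preliminaries}

We work with distributions in a real variable $u$ that are supported in $[0,\infty)$, and write $\mathcal L$ for the Laplace transform. Call such a distribution a \emph{piece at $E$} if
\begin{itemize}
\item it has compact support and is smooth away from $E$, and
\item its transform has an asymptotic expansion $e^{-Ez}a(z)$ as $z\to+i\infty$, with $a\in\C((z^{-1/2}))$, which can be differentiated term by term.
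\end{itemize}
Let $\mathcal C$ consist of the sums $U$ of a smooth function and a locally finite family of pieces. Let $[U]$ be the formal sum of the expansions of the pieces.

The series $[U]$ is well defined. Indeed, if $U=0$, then the sum of the pieces at any one point is smooth with compact support, so its transform decays rapidly on the imaginary axis. The convolution of pieces at $E$ and $E'$ is a piece at $E+E'$. Convolution with a smooth function gives a smooth function, because the supports are bounded below. Therefore
\begin{equation}\label{hom}
[U*U']=[U]\,[U'],\qquad [-uU]=\partial_z[U].
\end{equation}
If $U\in\mathcal C$ is tempered and $P[\mathcal LU]=0$, then injectivity of $\mathcal L$ turns this equation into a convolution identity among the $(-u)^jU$. By \eqref{hom}, \emph{the series $[U]$ satisfies the same equation}. Each power $z^{j/2}$, $j\in\Z$, is the transform of an element of $\mathcal C$ whose series is $z^{j/2}$.

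\subsection{The wave kernel}

We use the standard description of the wave kernel at a non-conjugate pair (Duistermaat and Guillemin, 1975; for the form of the coefficient compare Lapointe et al., 2009, Section 3.3). There are finitely many geodesics from $x$ to $y$ of bounded length. On $s>0$, the distribution $e^{is\sqrt H}(x,y)$ is smooth away from their lengths. Near a length $L$ it equals, up to a smooth function,
\begin{equation}\label{conormal}
\int_0^\infty e^{ik(s-L)}b(k)\,dk,\qquad b(k)\sim k^{\rho}(b_0+b_1k^{-1}+\cdots).
\end{equation}
Here $b_0$ is a nonzero dimensional constant times $\sum_\gamma\varepsilon_\gamma|J_\gamma|^{-1/2}$, and $\varepsilon_\gamma$ is a power of $i$ given by the Morse index. The potential does not affect $b_0$. We call $b$ the \emph{symbol at $L$}.

Let $w(s)=\cos(s\sqrt H)(x,y)$. This distribution is even and tempered, and it vanishes near $0$ by finite propagation speed. Let $S$ be its push-forward under $s\mapsto u=s^2$. The spectral theorem gives $h_t=(4\pi t)^{-1/2}\int e^{-s^2/4t}w(s)\,ds$, that is,
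\[
\Phi_{x,y}=(\pi/z)^{\rho}\,\mathcal LS .
\]
Cut $w$ off near $\pm L$, and let $z\to+i\infty$. Near $s=L$, the term $\frac12e^{-is\sqrt H}$ gives a phase with no stationary point. The term $\frac12e^{is\sqrt H}$ gives one nondegenerate stationary point, at $s=L$, $k=-2izL$. By stationary phase, $S\in\mathcal C$, and its piece at $L^2$ has an expansion in $e^{-L^2z}z^\rho\,\C[[1/z]]$ with leading term $2\pi b_0(-2izL)^\rho e^{-L^2z}$.

Put $F_{x,y}=(\pi/z)^\rho[S]$. This gives (a) and the first assertion of (b). The second assertion follows by reducing modulo $1/z$, since $P$ has constant coefficients. \qed

\medskip
For later use we record that, when $\rho$ is an integer, the full expansion of the piece at $L^2$ is
\begin{equation}\label{full}
2\pi\,b(i\partial_s)\,e^{-zs^2}\big|_{s=L}.
\end{equation}
Here $\partial_s^{-1}$ is the inverse of $\partial_s$ on $e^{-zs^2}\C[s^{\pm1}]((t))$. For $b=k^j$ with $j\ge0$, this is Fourier inversion. The case $j<0$ follows by differentiating $|j|$ times in $L$.

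\section{Proof of Theorem \ref{thm:flat}}\label{app:flat}

By Bieberbach's theorem, $M$ is the quotient of a torus $\T=\R^d/\Gamma$ by a finite group of isometries with distinct linear parts. Let $\Gamma^*=\{k:k\cdot\Gamma\subset2\pi\Z\}$.

\subsection{Uniform density}

If $f$ is constant, $h_t(x,y)$ is a finite linear combination of values of
\[
\vartheta(w,t)=\sum_{k\in\Gamma^*}e^{-t|k|^2+ik\cdot w}.
\]
We show that every $\partial_w^\alpha\vartheta(w,\cdot)$ is differentially algebraic.

Fix $t>0$. The second derivatives of $\log\vartheta$ in $w$ are meromorphic functions on the compact complex torus $\C^d/(\Gamma+2it\Gamma^*)$. Such functions form a field of transcendence degree at most $d$. So the derivatives of $\vartheta$ generate a field of finite transcendence degree over $\C$.

For each $j$, differentiating a minimal algebraic relation among $\vartheta,\partial_j\vartheta,\dots$ expresses some $\partial_j^{r_j+1}\vartheta$ rationally in terms of $\vartheta,\dots,\partial_j^{r_j}\vartheta$. Consider the field generated over $\Q$ by the finitely many constants in these expressions and by the $\partial^\beta\vartheta$ with all $\beta_j\le r_j$. It is closed under every $\partial_j$, so it contains all derivatives of $\vartheta$.

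Hence the functions $\partial_t^m\partial^\alpha\vartheta=\Delta^m\partial^\alpha\vartheta$, $m\ge0$, satisfy a polynomial relation over $\Z$, identically in $w$, at the chosen $t$. There are countably many such polynomials, so one of them serves for uncountably many $t$. By analyticity it serves for all $t$.

\subsection{High eigenvalues}

Now suppose that $V$ is not constant. Lift it to $\T$, write $\langle\cdot\rangle$ for the mean over $\T$, and put
\[
V_0=V-\langle V\rangle,\qquad H_0=-\Delta+V_0,\qquad D=-i\nabla .
\]
Choose $\xi\in\R^d$ such that $|\xi\cdot j|\ge c|j|^{-d}$ on $\Gamma^*\setminus\{0\}$ for some $c>0$, and such that its images under the linear parts of the finite group are distinct. Almost every $\xi$ will do. The operator $\xi\cdot D$ is then invertible on smooth functions of mean zero.

Write $k=R\xi+\eta$, and work with formal series in $1/R$. On functions of mean zero, $2k\cdot D$ has the inverse
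\[
K=\sum_{l\ge0}R^{-l-1}(-2\eta\cdot D)^l(2\xi\cdot D)^{-l-1}.
\]
We extend $K$ by zero on constants. Define $u_0=1$ and
\[
\Lambda_q=\langle V_0u_q\rangle,\qquad u_{q+1}=-K\Big(H_0u_q-\sum_{l\le q}\Lambda_lu_{q-l}\Big).
\]
The bracket has mean zero, so $u=\sum u_q$ and $\Lambda=\sum\Lambda_q$ solve $(2k\cdot D+H_0)u=\Lambda u$. Each $u_q$ and $\Lambda_q$ is $R^{-q}$ times a power series in $\eta/R$.

Put $\psi=KV_0$, so that $V_0=2k\cdot D\psi$. Then $V_0\psi$ and $V_0\psi^2$ are derivatives and have mean zero. Hence $\Lambda_0=\Lambda_1=0$, $u_1=-\psi$ and $u_2=KH_0\psi$. Since $K$ is antisymmetric for the bilinear pairing,
\begin{equation}\label{L2}
\Lambda_2=-\langle\psi H_0\psi\rangle=\langle\psi\Delta\psi\rangle=\sum_{j\ne0}\frac{|j|^2|\widehat V(j)|^2}{4(k\cdot j)^2},
\end{equation}
where each term is to be expanded in $\eta/R$.

Let $k\in\Gamma^*$, with $\eta$ bounded and $R\to\infty$. Given $N$, truncate $u$ and $\Lambda$ after the order $R^{-N-1}$. Then
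\[
\big(H-|k|^2-\langle V\rangle-\Lambda\big)(e^{ik\cdot x}u)=O(R^{-N}).
\]
Sum $e^{ik\cdot x}u$ over the finite group. The summands are exponentials with distinct frequencies, up to $O(1/R)$, so the sum has norm bounded below. By the spectral theorem, $H$ has an eigenvalue on $M$ of the form
\begin{equation}\label{eig}
E(k)=|k|^2+\langle V\rangle+\Lambda+O(R^{-N}).
\end{equation}

Choose $e\in\Gamma^*\setminus\{0\}$ with $\widehat V(e)\ne0$, and choose $k_R\in\Gamma^*$ at bounded distance from $R\xi$. For even $m$ with $4\le m\le N-3$, put
\[
\delta_m(R)=\sum_{l=0}^m(-1)^l\binom ml E(k_R+le).
\]
This difference annihilates polynomials in $\eta$ of degree less than $m$. So it annihilates $|k|^2+\langle V\rangle$, and $\Lambda_q$ contributes $O(R^{-q-m})$. By \eqref{L2},
\begin{equation}\label{diff}
\delta_m(R)=c_mR^{-m-2}+O(R^{-m-3}),\qquad c_m=(m+1)!\sum_{j\ne0}\frac{|j|^2|\widehat V(j)|^2(e\cdot j)^m}{4(\xi\cdot j)^{m+2}} .
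\end{equation}
All terms in $c_m$ are nonnegative and the term $j=e$ is positive. Thus $c_m>0$.

\subsection{The contradiction}

Suppose that the diffusion has a closed form. The zero set of an eigenfunction is nowhere dense (Aronszajn, 1957). By Baire's theorem there is a point $x$ at which no member of an orthonormal eigenbasis vanishes. Then $h_t(x,x)$ is a Dirichlet series in $t$ in which every eigenvalue occurs. It satisfies an equation \eqref{ade}, and does so formally by uniqueness of Dirichlet expansions.

Let $\omega_1,\dots,\omega_n$ be as in Lemma \ref{lem:ostr}(b). Each $\delta_m(R)$ is an integer combination of them with coefficients $O(R^2)$. Take $m_l=4+l(2n+2)$ for $0\le l\le n$, and $N=m_n+3$. The $n+1$ coefficient vectors in $\Z^n$ are dependent. By Cramer's rule there are integers $y_l=O(R^{2n})$, not all zero, with
\[
\sum_{l=0}^ny_l\,\delta_{m_l}(R)=0 .
\]
Let $l$ be the first index with $y_l\ne0$. For large $R$, \eqref{diff} shows that this term has modulus at least $\frac12c_{m_l}R^{-m_l-2}$, while the later terms are $O(R^{-m_l-4})$. This is impossible. \qed

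\section{Proof of Theorem \ref{thm:sphere}}\label{app:sphere}

Let $\ell$ be the length of the prime closed geodesics, so $\ell=2\pi$ on $\Sp^d$ and $\ell=\pi$ on $\R\mathrm P^d$. Call $(x,y)$ \emph{admissible} if $L=\operatorname{dist}(x,y)$ lies in $(0,\ell/2)$ and $L/\ell$ is transcendental. The geodesics from $x$ to $y$ then have the distinct lengths $|L+n\ell|$, $n\in\Z$, and all of them have $|J_\gamma|=\sin^{d-1}L$.

\subsection{Even dimension, and uniform density in odd dimension}

We note that
\begin{equation}\label{roots}
\text{if $\beta$ is transcendental, no finitely generated field contains all $\sqrt{1+n\beta}$, $n\ge1$.}
\end{equation}
Indeed, the $1+n\beta$ are distinct primes of $\Q[\beta]$, so their square roots generate an infinite algebraic extension of $\Q(\beta)$. On the other hand, subfields of finitely generated fields are finitely generated.

At an admissible pair, the ratios of the coefficients of $G_{x,y}$ include the numbers $(1+n\ell/L)^{\rho}$, up to powers of $i$. If $d$ is even, $\rho$ is half an odd integer. A closed form would then contradict \eqref{roots}, by Lemmas \ref{lem:geo} and \ref{lem:ostr}(c).

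If $d$ is odd, the heat kernel of $\Sp^d$ at distance $L$ is a constant times $e^{\rho^2t}\big(\frac1{\sin L}\partial_L\big)^\rho\vartheta(L,t)$, where $\vartheta$ is the theta function of the circle (Camporesi, 1990). For fixed $L\in[0,\pi]$ this is $e^{\rho^2t}$ times a finite combination of $L$-derivatives of $\vartheta$, so it is differentially algebraic by Appendix \ref{app:flat}. The kernel of $\R\mathrm P^d$ is a sum of two such terms.

From now on $d$ is odd and the diffusion has a closed form. We must prove that $V$ is constant.

\subsection{The amplitude along a great circle}

We use the averaging theorem (Weinstein, 1977; Colin de Verdi\`ere, 1979). There is a self-adjoint classical pseudodifferential operator $A$, commuting with $H$, such that $A-\sqrt H$ has order $-1$ and $e^{i\ell A}=\varepsilon I$, where $\varepsilon=e^{i\ell\rho}=\pm1$. In particular $A$ has integer spectrum. The operator
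\[
T=H-A^2
\]
has order $0$ and commutes with $A$. Its principal symbol $\tau(x,\xi)$ is therefore invariant under the geodesic flow.

Fix an admissible pair. Near $s=L$, the kernel $T^me^{isA}(x,y)$ has the form \eqref{conormal}, with a symbol $c_m\in k^\rho\C[[1/k]]$. The leading coefficient of $c_0$ is nonzero. Put
\begin{gather*}
c(k,t)=\sum_{m\ge0}\frac{(-t)^m}{m!}c_m(k),\qquad g=e^{-zs^2},\\
a(s)=2\pi(\pi/z)^\rho\,g^{-1}c(i\partial_s,t)\,g\ \in\ \C[s^{\pm1}][[t]].
\end{gather*}
We claim that the amplitudes in Lemma \ref{lem:geo} satisfy
\begin{equation}\label{amp}
a_{L+n\ell}=\varepsilon^n\,a(L+n\ell),\qquad n\ge0 .
\end{equation}
Let $S_m$ be the push-forward of $T^m\cos(sA)(x,y)$ under $s\mapsto s^2$. Since $e^{-tH}=e^{-tT}e^{-tA^2}$,
\[
\Phi_{x,y}=(\pi/z)^\rho\sum_m\frac{(-1/4)^m}{m!}\,z^{-m}\mathcal LS_m .
\]
The eigenfunction expansion shows that the $S_m$ are distributions of a fixed order, with seminorms $O(\|T\|^m)$. The factor $z^{-m}$ acts by $m$-fold integration. So the terms with $m\ge m_0$ add up to the transform of a function whose order of smoothness tends to infinity with $m_0$. The expansion at $(L+n\ell)^2$ can therefore be computed term by term. As $e^{i(s+\ell)A}=\varepsilon e^{isA}$, formula \eqref{full} gives \eqref{amp}.

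\subsection{A linear equation for the symbol}

\begin{lemma}\label{lem:lin}
There are $m_0,\dots,m_r\in\C((t))$, not all zero, such that $\sum_jm_j(t)(\partial_t-k^2)^jc$ contains no negative power of $k$.
\end{lemma}

\begin{proof}
\emph{Step 1: the distance becomes a variable.} Let $X,Y,Z$ be indeterminates standing for $e^{-zs^2}$, $e^{-2zs\ell}$ and $e^{-z\ell^2}$, with $\partial_z$ acting accordingly. Put
\[
\mathcal F=\sum_{n\in\Z}XY^nZ^{n^2}a(s+n\ell).
\]
Any polynomial $W$ over $\Z$ in the $z$-derivatives of $\mathcal F$ is a formal sum $\sum W_{\mathfrak m}(s)\,\mathfrak m$ over monomials $\mathfrak m$ in $X,Y^{\pm1},Z$. Each $W_{\mathfrak m}\in\C(s)[[t]]$ involves finitely many indices $n$.

Let $\varsigma$ be the substitution $X\mapsto XYZ$, $Y\mapsto YZ^2$. Combined with $s\mapsto s+\ell$, it commutes with $\partial_z$ and sends the $n$th term of $\mathcal F$ to the next one. Hence
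\begin{equation}\label{shift}
W_{\varsigma\mathfrak m}(s)=W_{\mathfrak m}(s+\ell).
\end{equation}

Take $P$ with $P[F_{x,y}]=0$, and let $W=P[\mathcal F]$. At $s=L$, distinct monomials stand for distinct exponentials, because $L/\ell$ is transcendental. For fixed $\mathfrak m$ and large $N$, the coefficient $W_{\varsigma^N\mathfrak m}$ involves only indices $n\ge0$. By \eqref{amp}, its value at $s=L$ is, up to sign, a coefficient of $P[F_{x,y}]$. So $W_{\mathfrak m}(L+N\ell)=0$ for all large $N$. The coefficients of $W_{\mathfrak m}$ are rational in $s$, so $W_{\mathfrak m}=0$. Thus $P[\mathcal F]=0$.

\emph{Step 2: the shift.} Replace $P$ by a polynomial of least degree with $P[\mathcal F]=0$. The vectors
\[
\big(P_0[\mathcal F]_{\mathfrak m},\dots,P_r[\mathcal F]_{\mathfrak m}\big)
\]
then span a nonzero subspace $\mathcal S$ of $\C(s)((t))^{r+1}$. By \eqref{shift}, $\mathcal S$ is invariant under $s\mapsto s+\ell$. Its reduced echelon basis is unique, and so is also invariant. A periodic rational function is constant. Hence $\mathcal S$ contains a nonzero vector with entries in $\C((t))$.

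\emph{Step 3: the pole at $s=0$.} We work in $\C((s))((t))$, which contains $\mathcal O=\C[[s,t]][1/t]$. Give $s$ weight $1$ and $t$ weight $2$. We have $\partial_s^{-1}g=\eta g$, where
\[
\eta=s\sum_{j\ge0}(2j-1)!!\,(-2t/s^2)^{j+1}.
\]
The series $\eta$ is transcendental over $\mathcal O$. Otherwise the part of lowest weight in a relation would make a divergent power series in $t/s^2$ algebraic over $\C(t/s^2)$.

Put $I_j=\partial_s^{-j}g$. From $sg+2t\partial_sg=0$ we get $jI_{j+1}=sI_j+2tI_{j-1}$. By induction, $I_j=(\alpha_j+\beta_j\eta)g$, where $\alpha_j\in\C[s,t^{\pm1}]$ is homogeneous of weight $j$ and is a polynomial for $j\ge0$, and where
\[
\beta_j=e^{t\partial_s^2}\frac{s^{j-1}}{(j-1)!}\quad(j\ge1),\qquad \beta_j=0\quad(j\le0).
\]
For $c=\sum_j\gamma_j(t)k^{-j}$, put $\mathcal Bc=\sum_ji^{-j}\gamma_j\beta_j$. Only finitely many $j$ contribute to each weight, so
\[
a(s)\in\mathcal O+2\pi(\pi/z)^\rho(\mathcal Bc)\,\eta .
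\]
In contrast, $a(s+n\ell)\in\mathcal O$ for every $n\ne0$.

Since $\partial_z(\eta g)=(s-\eta)g/(2z)$, we obtain
\[
\partial_z^j\mathcal F=\mathcal F_j+XB_j\,\eta,\qquad B_j=\Big(\partial_z-\frac1{2z}\Big)^j\Big(2\pi(\pi/z)^\rho\,\mathcal Bc\Big),
\]
where $\mathcal F_j$ has coefficients in $\mathcal O$. By transcendence, $P[\mathcal F]=0$ remains true with $\eta$ regarded as an indeterminate. Differentiating with respect to $\eta$ gives $\sum_jP_j[\mathcal F]\,B_j=0$. So $(B_0,\dots,B_r)$ is orthogonal to $\mathcal S$. By Step 2,
\[
\sum_jm_j(t)\,\partial_t^j\,\mathcal Bc=0
\]
for some $m_j\in\C((t))$, not all zero.

\emph{Step 4: back to the symbol.} We have $\partial_t\beta_j=\beta_{j-2}$, and so $\partial_t\mathcal B=\mathcal B(\partial_t-k^2)$. Thus $\mathcal B$ annihilates $\sum_jm_j(\partial_t-k^2)^jc$. A series annihilated by $\mathcal B$ has $\gamma_j=0$ for all $j\ge1$. To see this, take the lowest power of $t$ occurring in these $\gamma_j$ and use $\beta_j|_{t=0}=s^{j-1}/(j-1)!$.
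\end{proof}

\subsection{The operator $T$ is constant modulo smoothing operators}

Let $\mathsf r=\operatorname{dist}(\cdot,y)$, $\xi=-d\mathsf r(x)$ and $\tau_0=\tau(x,\xi)$. Put $\tilde c=e^{\tau_0t}c$. This is the series obtained by using $T-\tau_0$ in place of $T$. Lemma \ref{lem:lin} holds for $\tilde c$ as well, with different $m_j$.

We use it through the following observation. Give $k$ weight $1$ and $t$ some positive weight.

\begin{quote}
$(*)$ Suppose that all monomials of $\tilde c$ have weight at most $\rho$, and that the part of weight $\rho$ is $Ck^\rho\exp(\varkappa\,t^p/k^q)$, with $C\ne0$ and $p,q\ge1$. Then $\varkappa=0$.
\end{quote}

Indeed, the coefficient of each power of $k$ in $\tilde c$ is then a polynomial in $t$. So the conditions on $(m_j)$ in Lemma \ref{lem:lin} form a linear system over $\C(t)$, and we may take $m_j\in\C[t]$. Then $\sum_jm_j(\partial_t-k^2)^j\tilde c$ is a polynomial in $k$ and $t$. Since $\partial_t$ lowers weight, its part of highest weight is $\Pi\cdot Ck^\rho\exp(\varkappa t^p/k^q)$, where $\Pi\ne0$ is the part of highest weight in $\sum_jm_j(t)(-k^2)^j$. So the exponential is a rational function, and $\varkappa=0$.

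\emph{The principal symbol.} For $x'$ near $x$ and $s$ near $L$, the kernel $e^{isA}(x',y)$ has the form $\int_0^\infty e^{ik(s-\mathsf r(x'))}c_0(x',k)\,dk$, up to a smooth function. The operator $T$ acts on such amplitudes by the standard expansion (H\"ormander, 1965)
\[
e^{ik\mathsf r}\,T\,e^{-ik\mathsf r}\sim\chi+k^{-1}T_1+k^{-2}T_2+\cdots,\qquad \chi(x')=\tau(x',-d\mathsf r(x')).
\]
Here $T_j$ is a differential operator of order at most $j$. The first-order part of $T_1$ at $x$ is $-i\,v\cdot\partial$, where $v=\partial_\xi\tau(x,\xi)$.

Use coordinates $x'$ centred at $x$, give them weight $-1/2$, and give $t$ weight $1/2$. On Taylor series at $x$, the operator $T-\tau_0$ acts as
\[
\mathcal N=d\chi(x)\cdot x'-ik^{-1}v\cdot\partial_{x'},
\]
which has weight $-1/2$, plus terms of lower weight. So $\tilde c$ has weight at most $\rho$, and its part of weight $\rho$ is
\[
Ck^\rho\,(e^{-t\mathcal N}1)(0)=Ck^\rho\exp\Big(-\frac{i\,t^2}{2k}\,d\chi(v)\Big),\qquad C\ne0 .
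\]
By $(*)$, $d\chi(v)=0$.

Since $\tau$ is homogeneous of degree zero, $v$ is orthogonal to $\nabla\mathsf r$. Hence $\operatorname{Hess}\mathsf r(v,v)=|v|^2\cot L$, and
\[
0=d\chi(v)=\nabla_v\tau-|v|^2\cot L,
\]
where $\nabla_v\tau$ is the horizontal derivative at $(x,\xi)$. Keep $(x,\xi)$ fixed and use two admissible values of $L$. This gives $v=0$. The unit covector $(x,\xi)$ was arbitrary, so $\tau$ is a function on $M$. Being invariant under the geodesic flow, it is a constant $\tau_0$.

\emph{The lower-order symbols.} Suppose that $T-\tau_0$ has order exactly $-q$ with $q\ge1$, and let $\tau'$ be its principal symbol. Choose an admissible pair with $\tau'(x,\xi)\ne0$, and give $t$ weight $q$. Then $\tilde c$ has weight at most $\rho$, and its part of weight $\rho$ is $Ck^\rho\exp(-\tau'(x,\xi)\,t/k^q)$. This contradicts $(*)$. Hence $T-\tau_0$ is smoothing.

\subsection{The potential is constant}

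Write the eigenvalues of $-\Delta$, in increasing order, as $k_j^2-\rho^2$ with $k_j$ a positive integer. By the min--max principle, the $j$th eigenvalue of $H$ is $k_j^2+O(1)$. Since $A$ has integer spectrum and $H-A^2-\tau_0$ is smoothing, this eigenvalue is $k_j^2+\tau_0+O(k_j^{-\infty})$. With $v_0=\tau_0+\rho^2$, the function
\[
\operatorname{tr}e^{-tH}-\operatorname{tr}e^{-t(-\Delta+v_0)}
\]
is therefore smooth up to $t=0$.

Each trace has an asymptotic expansion in the powers $t^{j-d/2}$, $j\ge0$, and none of these exponents is an integer. So the two expansions agree. The scalar curvature is constant, and the terms $j=1,2$ (Gilkey, 1995) give $\int V=\int v_0$ and $\int V^2=\int v_0^2$. Hence $V=v_0$. \qed

\section{Proof of Theorem \ref{thm:surface}}\label{app:surface}

Every metric in dimension one is flat. By Theorem \ref{thm:flat}, it remains to show that a closed form on a surface forces the curvature to vanish. Suppose that there is a closed form and that the open set $O$ where the curvature is nonzero is not empty.

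\subsection{Generic pairs}

Cover the regular points with $v\ne0$ of the map $(x,v)\mapsto(x,\exp_xv)$ by countably many open sets on which it is a diffeomorphism. On the image of each set, $E=|v|^2$ is a smooth function of $(x,y)$, which we call a \emph{branch}. It satisfies
\begin{equation}\label{eik}
\nabla_xE=-2v,\qquad|\nabla_xE|^2=|\nabla_yE|^2=4E .
\end{equation}
Consider the countably many relations
\[
\textstyle\sum_i m_iE_i=0\quad(m_i\text{ real algebraic numbers}),\qquad d\sqrt{E_i}=d\sqrt{E_j}
\]
among finitely many branches. Call $(x,y)$ \emph{generic} if $x\ne y$, if it is a regular value of the map above, and if each such relation that holds at $(x,y)$ holds in a neighbourhood. The boundary of the set where a given relation holds is nowhere dense. By the theorems of Sard and Baire, generic pairs are dense.

At a generic pair, distinct geodesics have distinct lengths, by \eqref{eik}. So each geodesic contributes a nonzero term to $G_{x,y}$.

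The sets $\{(x,y):P[\Phi_{x,y}]=0\}$ are closed, countable in number, and cover $M\times M$. By Baire's theorem, a single $P$ serves on a nonempty open set $W\subset O\times O$. At a generic pair in $W$, Lemmas \ref{lem:geo} and \ref{lem:ostr}(a) show that the values of the branches have rank at most $r$ over $\Q$. By genericity, their germs span a space of dimension at most $r$.

Choose a generic $(x_0,y_0)\in W$ at which the Taylor series of $1$ and of all the branches span a real vector space of the largest dimension. Let $\mathcal V$ be the space of functions spanned by $1$ and finitely many branches, chosen so that their Taylor series at $(x_0,y_0)$ form a basis of that space. Their Taylor series remain independent at nearby points. By maximality, at each nearby generic pair every branch has the Taylor series of an element of $\mathcal V$.

\subsection{Finitely many directions}

Take a geodesic from $x_0$ to $y_0$, with unit tangents $v$ at $x_0$ and $v'$ at $y_0$. We claim that there is $B\in\mathcal V$ such that, at $(x_0,y_0)$,
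\begin{equation}\label{buse}
\nabla_xB=-v,\quad\nabla_yB=v',\qquad|\nabla_xB|^2=|\nabla_yB|^2=1\ \text{ to infinite order}.
\end{equation}

By Poincar\'e recurrence there are geodesics of lengths $L_i\to\infty$ whose initial and final unit tangents tend to $v$ and $v'$. Conjugate points along a geodesic are isolated, so after a small perturbation their endpoints $(x_i,y_i)$ are generic. Let $E_i\in\mathcal V$ have the Taylor series at $(x_i,y_i)$ of the corresponding branch, and put $B_i=(E_i-L_i^2)/(2L_i)\in\mathcal V$. Then $B_i(x_i,y_i)=0$, and by \eqref{eik},
\[
|\nabla_xB_i|^2=|\nabla_yB_i|^2=1+2B_i/L_i
\]
to infinite order at $(x_i,y_i)$.

Suppose that $\|B_i\|\to\infty$ along a subsequence. A limit point of $B_i/\|B_i\|$ is a nonzero element of $\mathcal V$ that vanishes at $(x_0,y_0)$, and the squared norm of its gradient vanishes there to infinite order. Its Taylor series is then zero, contrary to the choice of $\mathcal V$. So the $B_i$ are bounded, and any limit point satisfies \eqref{buse}.

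Take an isothermal coordinate $\zeta$ at $x_0$, in which the metric is $\Omega\,|d\zeta|^2$. The Taylor series $b$ of the functions $B(\cdot,y_0)$ lie in a fixed finite-dimensional space $\mathcal U$ and satisfy
\[
4\,b_\zeta\,b_{\bar\zeta}=\Omega .
\]
The field generated over $\C$ by $\partial_\zeta\mathcal U$ and $\partial_{\bar\zeta}\mathcal U$ is the function field of a normal projective variety. On that variety, one divisor $D$ bounds the poles of all elements of these two spaces. Hence
\[
-D\le\operatorname{div}b_\zeta\le\operatorname{div}\Omega+D .
\]
This leaves finitely many divisors, and each of them determines $b_\zeta$ up to a constant factor.

If infinitely many directions $v$ occurred, there would be two such series with $b'_\zeta=c\,b_\zeta$ and $c\notin\R$. Both $b_{\zeta\bar\zeta}$ and $b'_{\zeta\bar\zeta}=c\,b_{\zeta\bar\zeta}$ are real, so $b_{\zeta\bar\zeta}=0$. Then $\Omega=4|b_\zeta|^2$ with $b_\zeta$ a power series in $\zeta$ alone, and the curvature vanishes at $x_0$. This contradicts $x_0\in O$. So only finitely many $v$ occur, and likewise only finitely many $v'$.

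\subsection{Closed geodesics}

There are infinitely many geodesics from $x_0$ to $y_0$ (Serre, 1951). Hence two of them, of lengths $L<L'$, have the same $v$ and the same $v'$. Regard $L$ and $L'$ as functions of $(x,y)$. Then $dL=dL'$ at $(x_0,y_0)$, and by genericity also nearby. In particular $\ell=L'-L$ is constant.

Every unit vector near $v$ is the common initial tangent of the two branches at some nearby pair, and their final tangents agree too. So the geodesic flow at time $\ell$ is the identity near $v$. The normal Jacobi fields along our geodesic are therefore $\ell$-periodic, and the geodesics of lengths $L+n\ell$, $n\ge0$, all have the same $|J_\gamma|$. By Lemma \ref{lem:geo}(a), the ratios of their coefficients in $G_{x_0,y_0}$ to the first one are $\sqrt{1+n\ell/L}$, up to powers of $i$.

Finally, $\ell/L$ is transcendental at $(x_0,y_0)$. Otherwise $L'/L$ would be algebraic there, and hence locally constant by genericity. This is incompatible with $dL'=dL\ne0$ and $L'\ne L$. Now \eqref{roots} contradicts Lemma \ref{lem:ostr}(c). \qed

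\section{Proof of Proposition \ref{prop:line}}\label{app:line}

After a translation and a change of time scale, the generator is $\partial_\theta^2-\kappa\sin\theta\,\partial_\theta$. Then $q_t(x,x)$ is the diagonal of the heat kernel of the Hill operator $H$ on $\R$.

We use standard Floquet theory (Magnus and Winkler, 1966). Let $\mathcal D(E)$ be the discriminant. Let $y(E)$ be the value at $x+2\pi$ of the solution of $H\phi=E\phi$ with $\phi(x)=0$ and $\phi'(x)=1$. Then $q_t(x,x)$ is the Laplace transform of the spectral density
\[
\frac{|y(E)|}{\pi\sqrt{4-\mathcal D(E)^2}}\;\mathbf 1_{\{|\mathcal D(E)|<2\}} .
\]
At a double periodic or antiperiodic eigenvalue, $4-\mathcal D^2$ has a double zero and $y$ has a simple zero, so the density is smooth. At a simple eigenvalue the density has a one-sided inverse square root singularity. Its coefficient is nonzero unless the eigenfunction vanishes at $x$, and we exclude these countably many $x$.

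The density thus belongs to the class $\mathcal C$ of Appendix \ref{app:geo}, with $t$ as the transform variable. Suppose that $\sqrt t\,q_t(x,x)$ satisfies an equation \eqref{ade}. As in that appendix, the same equation holds for a formal Dirichlet series whose exponents are the simple eigenvalues. So Lemma \ref{lem:ostr}(b) applies to them.

Every antiperiodic eigenvalue is simple, by Ince's classical argument. If $\sum_{k\in\Z+1/2}u_ke^{ik\theta}$ is an eigenfunction of the generator with eigenvalue $-E$, then $v_k=ku_k$ satisfies
\[
v_{k+1}-v_{k-1}=\frac{2(k^2-E)}{\kappa k}\,v_k .
\]
For two eigenfunctions, $|v_{k+1}v'_k-v_kv'_{k+1}|$ is constant and tends to zero, so they are proportional.

The construction of \eqref{eig} applies unchanged to $k\in\Z+\frac12$, and it then yields antiperiodic eigenvalues. Their differences satisfy \eqref{diff}, which contradicts Lemma \ref{lem:ostr}(b) as at the end of Appendix \ref{app:flat}. \qed

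\end{document}
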